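# X-MASTER: Finite-Sample Inference for Master Predictors from Any Multivariate Regression Fit When the Predictor Distribution Is Known

Claude

*Autonomous unpublished manuscript*

## Abstract

**Motivation:** A master predictor affects many responses. Methods for finding such predictors share information across responses and then report edges and edge counts. Guarantees for these reports are typically asymptotic and require sparsity or a particular estimator.

**Results:** Suppose that the tested predictor acts linearly and that its distribution given the other predictors is known. We hide it among simulated decoys, project out the predictor and its decoys, and fit any method to what remains. This gives finite-sample confidence sets for its coefficients and a lower confidence bound for the number of responses it affects. The dimensions, the error dependence and the fit are arbitrary.

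For jointly Gaussian data we prove a Bernstein–von Mises theorem that needs no contraction. It covers every prior that is flat on the tested row of coefficients and bounds the signal-to-noise ratio of the tested response. At all but a bounded number of sample sizes, the exact confidence distribution of a coefficient is close to its full posterior, on average under the prior. The bounds do not depend on the dimensions. They imply that no valid interval is appreciably shorter on average, uniformly in the tested row. In the same Gaussian setting, we characterize when oracle length is attainable, and we recover the network under a minimum-signal condition.

**Supplementary information:** All proofs follow the main text.

## 1 Introduction

Studies of the gut microbiome ask which genera influence large parts of the metabolome. Peng et al. (2010) called such regressors *master predictors*. Das et al. (2024) proposed B-MASTER, a Bayesian regression with combined $\ell_1$ and row-wise $\ell_2$ shrinkage. It selects genus–metabolite edges by credible intervals and ranks genera using the selected edges.

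How far can those edges and counts be trusted? With $N$ subjects, $P$ predictors, $Q$ responses and $s$ edges, the theory in Das et al. assumes $s\log(PQ)=o(N)$. Their largest simulations instead have $P=Q=N$ and about 30% nonzero coefficients. Laplace-type priors are also known to miss sparse contraction rates (Castillo et al., 2015). We therefore seek guarantees that do not rest on contraction.

For known Gaussian designs, debiasing gives asymptotic intervals from the lasso and other convex estimators (Javanmard and Montanari, 2018; Bellec and Zhang, 2023; Celentano et al., 2023). Bellec and Romon (2021) treat the multi-task lasso, and Zhang and Lu (2021) test for hubs, both asymptotically and under sparsity. Bayesian results for one coefficient also use sparsity (Yang, 2019; Castillo et al., 2024; Chen et al., 2025). Sáenz and Sur (2026) describe posterior marginals without contraction, for strongly log-concave product priors in the proportional regime.

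Conditional randomization tests are valid in finite samples (Candès et al., 2018; Liu et al., 2022), and Ahn et al. (2022) combine them with posterior summaries. Borrowing across responses obstructs their use for edges. A predictor may be null for one response and affect all the others, so a fit using the other responses can already depend on it. Holding out subjects avoids this problem (Tansey et al., 2022), but divides the information between fitting and testing.

We propose X-MASTER, which holds out a small *subspace* containing the entire residual of the tested predictor. It has four properties.

1. With a known predictor distribution and linear effects, edge and degree inference are valid in finite samples for any fit. Null edges of active predictors are covered (Theorems 1 and 2).
2. For Gaussian data, the exact intervals nearly reproduce the full Bayesian posterior under any prior satisfying (A5) below, at all but boundedly many sample sizes. They are then nearly optimal (Theorem 3).
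3. For Gaussian data, oracle length is attainable exactly when consistent prediction is, up to the held-out observations (Theorem 4).
4. For Gaussian data, the network is recovered under a signal condition that involves the fit only through its prediction error (Theorem 5).

Several ingredients have precedents. Projection onto augmented designs appears in permutation tests (Guan, 2024; Wen et al., 2025), and orthogonal splitting in Hoff and Yu (2019). Our count bound adapts Hemerik and Goeman (2018). Theorem 3 uses the approximate normality of random projections (Diaconis and Freedman, 1984). It also uses the idea that small gains from one more observation force a small posterior covariance (Reeves and Pfister, 2019). To our knowledge, the decoy projection and the resulting guarantees are new.

Section 2 defines the method, Section 3 gives its theory, Section 4 treats network recovery, and Section 5 discusses limitations.

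## 2 X-MASTER

### 2.1 Model

Let $X$ be $N\times P$, let $Y$ be $N\times Q$, and let $B=(\beta_{pq})$ be the coefficient matrix. The pair $(p,q)$ is an *edge* if $\beta_{pq}\ne0$. The *degree* of predictor $p$ is $d_p=\#\{q:\beta_{pq}\neq0\}$.

Fix a block $G$ of $g$ predictors to be tested, and let $W$ contain the remaining columns of $X$. Put $\mu=\mathbb E[X_G\mid W]$ and $Z=X_G-\mu$. We work with

$$Y=ZB_G+E. \tag{1}$$

The matrix $E$ collects the errors and everything that is a function of $W$. The usual model $Y=XB+\text{noise}$ has this form. When $g=1$, we write $z$ for $Z$ and $\beta\in\mathbb R^Q$ for the tested row. Subscripts $q$ on matrices denote columns.

### 2.2 Decoy Projection and Fitting

**General version** ($g=1$).

1. Draw $m\ge1$ decoys independently from the law of $z$ given $W$. Insert $z$ among them at a uniformly random position $J$, obtaining $v_0,\ldots,v_m$.
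2. Let $\Pi$ project onto the orthogonal complement of their span. Then $\Pi Y=\Pi E$, whatever $\beta$ is.
3. From $(W,\Pi Y,v_0,\ldots,v_m)$, compute a fit $\widehat E$, weights $a_q>0$ and thresholds $\lambda_q$. Any method is allowed, including a randomized one. Put $R=Y-\widehat E$.
4. For a nonempty set $I$ of responses and $b\in\mathbb R^I$, compute

$$T_j=\max_{q\in I}a_q\,|v_j^\top(R_q-b_qz)|,\qquad p_I(b)=\frac{\#\{j:T_j\ge T_J\}}{m+1}.$$

To bound the degree, let $D_j=\#\{q:|v_j^\top R_q|>\lambda_q\}$ and $\kappa=\lceil(1-\alpha)(m+1)\rceil$, assuming $\kappa\le m$. Set

$$\underline d=D_J-\big(\kappa\text{-th smallest of }\{D_j:j\ne J\}\big). \tag{2}$$

**Gaussian version** (any $g$, with $k=g+m\le N$). Draw $m$ decoys from $N(0,I_N)$. Let $\mathcal S$ be the span of the decoys and the columns of $Z$, and let $\Pi$ project onto $\mathcal S^\perp$. The fit may use $(W,\Pi Y,\mathcal S)$. Finish by least squares inside $\mathcal S$:

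$$\widehat B_G=(Z^\top Z)^{-1}Z^\top R,\qquad \hat s_q^2=\frac{|(I-\Pi)R_q-Z\widehat B_{G,q}|^2}{m},\qquad \omega_p=[(Z^\top Z)^{-1}]_{pp}.$$

The interval for $\beta_{pq}$ is

$$C_{pq}=\big[\hat\beta_{pq}\pm t_{m,1-\alpha/2}\,\hat s_q\sqrt{\omega_p}\big].$$

The *confidence distribution* $\mathrm{CD}_{pq}$ is the law of $\hat\beta_{pq}+\hat s_q\sqrt{\omega_p}\,t_m$, where $t_m$ is a Student variable.

Choose an orthonormal basis $A$ of $\mathcal S^\perp$ as a function of $\mathcal S$. We call the $N-k$ rows of $A^\top(W,Y)$ the *training rows*. A *linear fit* is $\widehat E=W\widehat\Theta$, with $\widehat\Theta$ computed from these rows.

For example, one can run the B-MASTER sampler on $(A^\top X,A^\top Y)$, noting that $A^\top X_G=A^\top\mu$. Its posterior mean $\widetilde B$ gives $\widehat E=W\widetilde B_{-G}+\mu\widetilde B_G$. Validity does not require the sampler to have converged.

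### 2.3 Computational Scalability

One fit serves every response and every hypothesized coefficient value. The general version needs one fit per tested predictor. The Gaussian version covers all predictors with $\lceil P/g\rceil$ fits. When $P$ is proportional to $N$, blocks of size $\varepsilon N$ therefore require $O(1/\varepsilon)$ fits.

## 3 Theoretical properties

We use the following assumptions.

- **(A1) Linear effect.** Model (1) holds, and $Z$ is independent of $E$ given $W$. The law of $E$ is otherwise arbitrary.
- **(A2) Known design.** The law of $X_G$ given $W$ is known and has a finite mean.
- **(A3) Gaussian block.** Given $W$, the rows of $Z$ are independent $N(0,\Gamma)$, for a fixed positive definite $\Gamma$.
- **(A4) Gaussian data.** The rows of $(X,Y)$ are independent draws from a nondegenerate centred Gaussian law. The predictor precision matrix $\Omega$ is known.

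Assumption (A4) implies (A1)–(A3). Under (A4), a row of $E$ is $\Theta^\top w+N(0,\Sigma)$, where $w$ is the corresponding row of $W$. Write $\theta_q$ for column $q$ of $\Theta$, $\sigma_q^2=\Sigma_{qq}$, and $\|\theta\|^2=\operatorname{Var}(w^\top\theta)$. A linear fit has prediction error

$$V_q=\sigma_q^2+\|\hat\theta_q-\theta_q\|^2.$$

- **(A5) Prior.** Take $g=1$ and fix $q$. The prior on $(\Theta,\Sigma)$ is any probability distribution under which $1\le\sigma_q\le K$ and $\|\theta_q\|\le K$. Independently, the row $\beta$ has the flat prior on $\mathbb R^Q$.

The lower bound on $\sigma_q$ fixes the units. The prior may couple responses in any way and need not be sparse or log-concave.

**Theorem 1 (Edges and degrees).** *Assume (A1) and (A2), with $g=1$. For all $N,P,Q$ and every fit, the general version satisfies:*

*(i) $\mathbb P\{p_I(\beta_I)\le\alpha\}\le\alpha$ for every fixed nonempty $I$;*

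*(ii) $\mathbb P\{d_p\ge\underline d\}\ge1-\alpha$.*

Inverting (i) gives a confidence set for one edge or for the whole row.

**Theorem 2 (Exact intervals).** *Under (A1)–(A3), $C_{pq}$ has coverage at least $1-\alpha$ for every fit. Coverage equals $1-\alpha$ if $\hat s_q>0$ almost surely.*

*Under (A4) with a linear fit, conditionally on $(\widehat\Theta,Z)$,*

$$\hat\beta_{pq}-\beta_{pq}\sim N(0,V_q\omega_p),\qquad \hat s_q^2\sim V_q\,\chi_m^2/m,$$

*independently. Moreover, $\omega_p\sim\Omega_{pp}/\chi^2_{N-g+1}$.*

For $g=1$, the interval thus uses all $N$ observations on the predictor, while the fit loses only $m+1$.

For the next result, let $M_n$ be the Bayes risk for estimating $\theta_q$ from $n$ rows of $(W,E)$, under the loss $\|\cdot\|^2$. Define

$$\Delta_N=M_{N-m-1}-M_N,\qquad \varepsilon_N=7K\Delta_N^{1/5}+3m^{-1/2}.$$

**Theorem 3 (Bernstein–von Mises theorem and optimality).** *Assume (A4), (A5) and $N>m$. Let $\hat\theta_q$ be the posterior mean from the training rows. Expectations below average over the prior on $(\Theta,\Sigma)$, the data and the decoys.*

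*(i) Let $\mathrm{Post}_{pq}$ be the posterior of $\beta_{pq}$ given all the data. For every $\beta$,*

$$\mathbb E\,\mathrm{TV}(\mathrm{Post}_{pq},\mathrm{CD}_{pq})\le\varepsilon_N.$$

*(ii) Let $C$ be any confidence set for $\beta_{pq}$ with coverage at least $1-\alpha$ for every $\beta$ and every $(\Theta,\Sigma)$ in the prior's support. If $\alpha+\varepsilon_N<1$, then*

$$\sup_{\beta\in\mathbb R^Q}\mathbb E\,\frac{|C|}{|C_{pq}|}\ \ge\ \frac{\Phi^{-1}\{1-(\alpha+\varepsilon_N)/2\}}{t_{m,1-\alpha/2}}.$$

*(iii) Fix $0<\varepsilon\le1$ and take $m=\lceil\varepsilon^{-2}\rceil$. Then $\varepsilon_N\le10K\varepsilon$ for all $N>m$, with at most $3K^2\varepsilon^{-7}$ exceptions.*

None of these bounds depends on $P$ or $Q$. For example, among sample sizes $P\le N\le2P$, the exceptional proportion vanishes as $P\to\infty$, uniformly over priors with a given $K$. The posterior of $\Theta$ need not contract at any of these sizes.

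Theorems 2 and 3 together show that exact frequentist validity costs almost nothing. The interval is valid at every parameter value. When the prior is right, it is essentially the Bayesian answer.

We next ask when the unknown coefficients have no first-order cost at all. Let $\zeta=\Phi^{-1}(1-\alpha/2)$, and define the oracle length $\ell_N=2\zeta\sigma_q\sqrt{\Omega_{pp}/N}$.

**Theorem 4 (Oracle length and prediction).** *Assume (A4), with $g=1$. For each $N$, let $\mathcal C_N$ be a class of pairs $(\Theta,\Sigma)$ with $1\le\sigma_q\le K$. Assume that the variances of the entries of $E$ are bounded on $\mathcal C_N$, by a bound that may depend on $N$. All limits below are uniform over $\mathcal C_N$ and $\beta\in\mathbb R^Q$.*

*(i) If $m\to\infty$ and a linear fit satisfies $\|\hat\theta_q-\theta_q\|\to0$ in probability, then $|C_{pq}|/\ell_N\to1$ in probability.*

*(ii) Conversely, suppose an interval $C$ has coverage at least $1-\alpha$, and $\mathbb P\{|C|>(1+\varepsilon)\ell_N\}\to0$ for every $\varepsilon>0$. Then $\theta_q$ can be estimated consistently in $\|\cdot\|$ from $N-1$ rows of $(W,E)$.*

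No rate of consistency is needed, and the classes need not be sparse.

## 4 Master Predictors in the Estimated Network

Partition the predictors into blocks and run the Gaussian version on each. Let $V_{G,q}$ be the prediction error for block $G$, and put $L=\sqrt{2\log(PQ)}$.

**Theorem 5 (Network recovery).** *Assume (A4), linear fits, and $s\ge1$ edges. Let $PQ\to\infty$, let block sizes be uniformly $o(N)$, and let $m/\log(PQ)\to\infty$. Suppose that, with probability tending to one, $V_{G,q}\le\bar V_q$ for all $G,q$, where the $\bar V_q$ are deterministic. For a fixed $\varepsilon>0$, suppose every edge satisfies*

$$|\beta_{pq}|\ge(1+\varepsilon)\sqrt{\Omega_{pp}\bar V_q/N}\,\big(L+\sqrt{2\log s}\big). \tag{3}$$

*Then selecting the pairs with $|\hat\beta_{pq}|>(1+\varepsilon/2)L\,\hat s_q\sqrt{\omega_p}$ recovers the edge set with probability tending to one.*

On this event, all degrees and all Fractional Influence Scores of Das et al. are recovered. The factor $L+\sqrt{2\log s}$ is the one that governs exact recovery in the sparse Gaussian sequence model (Butucea et al., 2018).

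Suppose each response has at most $s_0$ edges, for a known $s_0$, and $s_0\log P+\log Q=o(N)$. Best-subset fits then give $\bar V_q=(1+o(1))\sigma_q^2$; see Remark S1. Thus the total number of edges may greatly exceed $N$.

## 5 Discussion

Projecting out a predictor together with its decoys allows unrestricted borrowing across responses while preserving finite-sample inference. For Gaussian data, inference on a coefficient becomes prediction of one new observation. This identity drives both optimality results.

The known-design assumption is substantial, particularly for observational microbiome data. Some restriction of this kind is unavoidable (Cai and Guo, 2017; Shah and Peters, 2020). The procedure is randomized, and its general version has p-value resolution $1/(m+1)$.

Efficiency is proved only for Gaussian data. Optimality concerns individual coefficients with the rest of the tested row unrestricted. We do not prove that the degree bound is optimal. Theorem 3 averages over the prior, so it does not validate ordinary credible intervals under a wrong prior. We report no simulations or data analysis.

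# Supplementary Material

## Notation

The symbol $|\cdot|$ denotes Euclidean norm for vectors and Lebesgue measure for confidence sets. Total variation is half the $L^1$ distance between densities. The density of $N(0,v)$ is $\varphi_v$.

## S1 The projected experiment

**Lemma S1 (Rotation).** *Assume (A1)–(A3). Write $[Z,\text{decoys}]=HT$ by Gram–Schmidt, with $H$ an $N\times k$ orthonormal frame and $T$ upper triangular with positive diagonal.*

*(a) Given $(\mathcal S,T,W,E)$, the frame $H$ is a uniformly random orthonormal basis of $\mathcal S$.*

*(b) Under (A4), the rows of $[H,A]^\top(W,E)$ are independent copies of a row of $(W,E)$. They are independent of $(H,T)$.*

*Proof.* The matrix $[Z,\text{decoys}]$ is independent of $(W,E)$ and has full column rank almost surely. Its law is invariant under left multiplication by orthogonal matrices. Hence $H$ is uniform on orthonormal frames and independent of $(T,W,E)$. The uniform law is also invariant under right rotations, which preserve $\mathcal S$. This proves (a).

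For (b), condition on $(H,T)$. An orthogonal transformation preserves the law of a matrix with independent, identically distributed centred Gaussian rows. ∎

For $g=1$, the first column of $H$ is $z/|z|$. The rotated data consist of:

- one *test row* $(w_0,y_0)$, where $y_0=e_0+|z|\beta$;
- $m$ *calibration rows* $(w_i,e_i)$;
- $N-m-1$ training rows.

In these coordinates, a linear fit gives

$$\hat\beta_{pq}=\frac{y_{0q}-w_0^\top\hat\theta_q}{|z|},\qquad \hat s_q^2=\frac1m\sum_{i=1}^m(e_{iq}-w_i^\top\hat\theta_q)^2. \tag{S1}$$

**Lemma S2 (Diffuse row).** *Assume (A4) with $g=1$, and draw $\beta\sim N(0,\tau^2I_Q)$ independently. Consider the joint law of $(\Theta,\Sigma)$, $(H,T)$, the rotated rows of $(W,E)$, and $y_0$. Replacing $y_0$ by an independent draw $u\sim N(0,\tau^2|z|^2I_Q)$, given $z$, changes this law in total variation by at most*

$$\mathbb E\min\{1,\ |e_0|/(\tau|z|)\}.$$

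*Proof.* Given the other variables, $y_0\sim N(e_0,\tau^2|z|^2I_Q)$. Its total variation distance from the law of $u$ is at most $|e_0|/(\tau|z|)$. ∎

We call these the *original* and *decoupled* laws. The bound tends to zero as $\tau\to\infty$.

## S2 Theoretical results and proofs

### S2.1 Proof of Theorem 1

Let $\mathcal F$ be generated by $W$, $E$, $v_0,\ldots,v_m$ and the random numbers used by the fit. Given $(W,E)$, the vector $z$ and its decoys are independent and identically distributed. Therefore $J$ is uniform and independent of $\mathcal F$.

Since $\Pi z=0$, we have $\Pi Y=\Pi E$. Thus the fit, weights and thresholds are $\mathcal F$-measurable. So is

$$R-z\beta^\top=E-\widehat E.$$

*(i)* At $b=\beta_I$, the list $T_0,\ldots,T_m$ is $\mathcal F$-measurable. At most $\alpha(m+1)$ indices $i$ satisfy $\#\{j:T_j\ge T_i\}\le\alpha(m+1)$. Uniformity of $J$ proves the claim.

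*(ii)* Let $D_j^0$ count only the responses with $\beta_q=0$ among those counted by $D_j$. Each $D_j^0$ is $\mathcal F$-measurable. At most $m+1-\kappa$ entries of this list strictly exceed at least $\kappa$ other entries.

Hence, with probability at least $1-\alpha$, $D_J^0$ is at most the $\kappa$-th smallest of $\{D_j^0:j\ne J\}$. Now use $D_j^0\le D_j$ and $d_p\ge D_J-D_J^0$. ∎

### S2.2 Proof of Theorem 2

Condition on $(\mathcal S,T,W,E)$ and the random numbers used by the fit. The vector $e=(I-\Pi)(E_q-\widehat E_q)$ is then fixed. Let $T_G$ contain the first $g$ columns of $T$. We have

$$H^\top R_q=T_GB_{G,q}+H^\top e.$$

By Lemma S1(a), $H^\top e$ is uniform on the sphere of radius $|e|$ in $\mathbb R^k$. Our statistics are the ordinary least-squares statistics of this regression, which has $k-g=m$ residual degrees of freedom.

If $e\ne0$, the studentized error depends only on the direction of $H^\top e$. It therefore has the same $t_m$ law as under Gaussian errors. If $e=0$, the estimate equals $\beta_{pq}$ and the closed interval covers it. This proves the coverage claims.

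Under (A4), Lemma S1(b) shows that the $k$ held-out rows are independent of the training rows. Given $(\widehat\Theta,H,T)$, it follows that $H^\top e\sim N(0,V_qI_k)$. Classical least-squares theory gives the two conditional laws.

Finally, $Z^\top Z$ is Wishart with $N$ degrees of freedom and scale $\Omega_{GG}^{-1}$. Its Schur complement satisfies $1/\omega_p\sim\chi^2_{N-g+1}/\Omega_{pp}$. ∎

### S2.3 Proof of Theorem 3

Whiten $w$, so that $\|\cdot\|$ is the Euclidean norm. Drop the subscript $q$ from $\theta_q,\hat\theta_q,\sigma_q$ and $\hat s_q$.

Put $n=N-1$. Let $\mathcal D_n$ consist of the training and calibration rows, with all $Q$ responses. Write $\langle\cdot\rangle$ for expectation over independent posterior draws given $\mathcal D_n$. Let $\bar\theta$ and $S$ be the posterior mean and covariance of $\theta$.

**Step 1: Reduction to prediction.** The row $\beta$ enters the likelihood only through $y_0-|z|\beta$. Integrating it against the flat prior removes the test row, up to a factor free of $(\Theta,\Sigma)$.

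Thus $\mathrm{Post}_{pq}$ is the law of $(y_{0q}-e_{0q})/|z|$, where $e_{0q}$ has its predictive law given $(w_0,\mathcal D_n)$. Set

$$\delta=\theta-\hat\theta,\qquad V=\sigma^2+|\delta|^2\le5K^2.$$

The predictive density of $r=e_{0q}-w_0^\top\hat\theta$ is

$$f_{w_0}(r)=\big\langle\varphi_{\sigma^2}(r-w_0^\top\delta)\big\rangle.$$

By (S1), part (i) asks us to compare this density with the law of $\hat s\,t_m$. This comparison does not involve $\beta$.

**Step 2: The posterior covariance is small.** Take one further row $(w,e)$, and put

$$U=Sw\,(e_q-w^\top\bar\theta).$$

Then $\mathbb E[(\theta-\bar\theta)^\top U\mid\mathcal D_n]=\|S\|_F^2$.

Given the parameters and $\mathcal D_n$, the residual $e_q-w^\top\bar\theta$ is centred and jointly Gaussian with $w$. Its variance is at most $5K^2$. Centred jointly Gaussian variables satisfy $\mathbb E[a^2b^2]\le3\,\mathbb Ea^2\,\mathbb Eb^2$, so

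$$\mathbb E[|U|^2\mid\mathcal D_n]\le15K^2\|S\|_F^2.$$

The estimator $\bar\theta+U/(15K^2)$ therefore has risk at most $M_n-\mathbb E\|S\|_F^2/(15K^2)$. It uses $N$ rows, so its risk is at least $M_N$. Since $M_j$ is nonincreasing,

$$\mathbb E\|S\|_F^2\le15K^2\Delta_N.$$

Posterior means form a martingale, which also gives

$$\mathbb E|\bar\theta-\hat\theta|^2=M_{N-m-1}-M_n\le\Delta_N.$$

For two posterior draws $\delta,\delta'$,

$$\langle|\delta^\top\delta'|\rangle\le\|\langle\delta\delta^\top\rangle\|_F\le\|S\|_F+|\bar\theta-\hat\theta|^2.$$

Using $\Delta_N\le K^2$, we obtain

$$\mathbb E\langle|\delta^\top\delta'|\rangle\le5K\sqrt{\Delta_N}. \tag{S2}$$

**Step 3: The predictive residual barely depends on $w_0$.** Averaging $f_{w_0}$ over $w_0$ gives $\bar f=\langle\varphi_V\rangle$. By Plancherel's identity,

$$\mathbb E_{w_0}\|f_{w_0}-\bar f\|_2^2=\frac1{2\pi}\int\Big\langle e^{-t^2(V+V')/2}\big(e^{t^2\delta^\top\delta'}-1\big)\Big\rangle\,dt.$$

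Use $|e^a-1|\le|a|e^{|a|}$, together with $|\delta^\top\delta'|\le(|\delta|^2+|\delta'|^2)/2$ and $\sigma,\sigma'\ge1$. The integrand is at most $t^2e^{-t^2}\langle|\delta^\top\delta'|\rangle$. Therefore (S2) yields

$$\mathbb E\|f_{w_0}-\bar f\|_2^2\le5K\sqrt{\Delta_N}.$$

Both densities have expected second moment at most $5K^2$. Apply Cauchy–Schwarz on $[-h,h]$ and Chebyshev's inequality outside it:

$$\mathbb E\|f_{w_0}-\bar f\|_1\le\sqrt{10Kh}\,\Delta_N^{1/4}+10K^2/h^2.$$

Taking $h=K\Delta_N^{-1/10}$, or letting $h\to\infty$ if $\Delta_N=0$, gives

$$\mathbb E\,\mathrm{TV}(f_{w_0},\bar f)\le7K\Delta_N^{1/5}. \tag{S3}$$

**Step 4: The calibration rows determine the variance.** We have

$$\mathrm{TV}(\varphi_1,\varphi_v)\le|v-1|.$$

Indeed, $\varphi_v\ge v^{-1/2}\varphi_1$ when $v\ge1$, and $\varphi_1\ge v^{1/2}\varphi_v$ when $v\le1$.

Under the joint Bayesian law, $\hat s^2/V\sim\chi_m^2/m$. Both $\hat s$ and $\hat\theta$ are determined by $\mathcal D_n$. Convexity of total variation and the tower property give

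$$\mathbb E\,\mathrm{TV}(\bar f,\varphi_{\hat s^2})\le\mathbb E|\chi_m^2/m-1|\le\sqrt{2/m}. \tag{S4}$$

Since $t_m$ is a mixture of $N(0,m/\chi_m^2)$, its distance from $N(0,1)$ is also at most $\sqrt{2/m}$. Adding these bounds proves (i).

**Step 5: Optimality.** Draw $\beta\sim N(0,\tau^2I_Q)$. The event $\beta_{pq}\in C$ is the event $e_{0q}\in y_{0q}-|z|C$. Under the decoupled law of Lemma S2, the conditional law of $e_{0q}$ given the observed variables is the predictive law in Step 1.

A set of measure $l$ has $N(a,v)$-probability at most $2\Phi\{l/(2\sqrt v)\}-1$. Apply this fact with (S3) and (S4), and use Lemma S2 to pass to the decoupled law and back. Under the original law,

$$1-\alpha\le\mathbb E\left[2\Phi\!\left(\frac{|z|\,|C|}{2\hat s}\right)-1\right]+\varepsilon_N+o(1),\qquad\tau\to\infty.$$

The function $\Phi$ is concave on $[0,\infty)$, so Jensen's inequality gives

$$\sup_\beta\mathbb E\frac{|z|\,|C|}{2\hat s}\ge\Phi^{-1}\{1-(\alpha+\varepsilon_N)/2\}.$$

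Since $|C_{pq}|=2t_{m,1-\alpha/2}\hat s/|z|$, part (ii) follows.

**Step 6: Exceptional sample sizes.** Telescoping gives

$$\sum_{N>m}\Delta_N\le(m+1)M_0\le(m+1)K^2.$$

For $m=\lceil\varepsilon^{-2}\rceil$, at most $3K^2\varepsilon^{-7}$ terms exceed $\varepsilon^5$. At every other $N$, we have $\varepsilon_N\le7K\varepsilon+3\varepsilon\le10K\varepsilon$. ∎

### S2.4 Proof of Theorem 4

Part (i) follows from Theorem 2, because $V_q/\sigma_q^2$, $\hat s_q^2/V_q$ and $N\omega_p/\Omega_{pp}$ all tend to one in probability.

For (ii), we turn $C$ into a predictor. Suppose we have $N-1$ rows of $(W,E)$ and a fresh covariate vector $w_0$. Generate $z$, the decoys and $u$ as in Lemma S2. Use $(w_0,u)$ as the test row, rotate back, and run $C$ on the resulting data. Define

$$F=u_q-|z|\operatorname{mid}(C),$$

with $F=0$ if $C$ is empty or unbounded.

The variance bound on $\mathcal C_N$ lets us choose $\tau$ so that the error in Lemma S2 is at most $1/N$ throughout the class. Under the original law, with $y_0$ in place of $u$,

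$$e_{0q}-F=|z|\{\operatorname{mid}(C)-\beta_{pq}\}.$$

Also, $|z|^2\Omega_{pp}/N\to1$ in probability. Hence, under the decoupled law, for every $\varepsilon>0$,

$$\mathbb P\{|e_{0q}-F|\le(1+2\varepsilon)\zeta\sigma_q\}\ge1-\alpha-o(1).$$

Under that law, $(e_{0q}-F)/\sigma_q=\xi+D$, where $D=(w_0^\top\theta_q-F)/\sigma_q$ and $\xi\sim N(0,1)$ is independent of $D$.

For each $a>0$, there is $c(a)>0$ such that $\mathbb P(|\xi+d|\le\zeta)\le1-\alpha-c(a)$ whenever $|d|>a$. For all $d$, this probability is at most $1-\alpha$. Replacing $\zeta$ by $(1+2\varepsilon)\zeta$ adds at most $2\varepsilon\zeta$. Consequently,

$$c(a)\,\mathbb P(|D|>a)\le2\varepsilon\zeta+o(1).$$

Since $\varepsilon$ is arbitrary, $F-w_0^\top\theta_q\to0$ in probability.

It remains to obtain a linear predictor. Define

$$\Lambda(\theta)=\mathbb E\big[\min\{1,|F-w_0^\top\theta|\}\ \big|\ \text{the }N-1\text{ rows}\big].$$

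This function is determined by those rows, because the design law is known. Choose $\tilde\theta$ from a countable dense set to minimize it within $1/N$. The triangle inequality gives

$$\mathbb E_{w_0}\min\{1,|w_0^\top(\tilde\theta-\theta_q)|\}\le2\Lambda(\theta_q)+1/N\to0$$

in probability. Given the rows, $w_0^\top(\tilde\theta-\theta_q)\sim N(0,\|\tilde\theta-\theta_q\|^2)$. Thus $\|\tilde\theta-\theta_q\|\to0$ in probability. Every step is uniform over $\mathcal C_N$. ∎

### S2.5 Proof of Theorem 5

By Theorem 2,

$$\frac{\hat\beta_{pq}}{\hat s_q\sqrt{\omega_p}}=\frac{\sqrt{V_{G,q}}}{\hat s_q}\left(\frac{\beta_{pq}}{\sqrt{V_{G,q}\omega_p}}+\xi_{pq}\right),\qquad \xi_{pq}\sim N(0,1).$$

Put $L_s=\sqrt{2\log s}\le L$. Since $N\ge m\gg\log(PQ)$, Gaussian and chi-square tail bounds and a union bound give, with probability tending to one:

- $\hat s_q^2/V_{G,q}=1+o(1)$ and $N\omega_p/\Omega_{pp}=1+o(1)$, uniformly;
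- $|\xi_{pq}|\le L$ for all pairs;
- $|\xi_{pq}|\le L_s+\varepsilon L/4$ for all edges.

No independence between pairs is needed. Every null statistic is then at most $(1+o(1))L$ in absolute value. By (3), every edge statistic is at least $(1+3\varepsilon/4-o(1))L$ in absolute value. The threshold separates the two sets. ∎

**Remark S1 (Sparse responses).** Take $g=1$ and $\log(PQ)\ll m\ll N$. For each response, minimize the training residual sum of squares over models spanned by $\mu$ and at most $s_0$ columns of $W$. One of these models contains the true regression.

Differences of two models lie in at most $P^{2s_0}$ subspaces, each of dimension at most $2s_0+1$. Standard Gaussian singular-value and chi-square bounds hold simultaneously over these subspaces and all $p,q$. With probability tending to one, each empirical norm is at least half the population norm, and the squared norm of each projected noise vector is $O(\sigma_q^2\{s_0\log P+\log Q\})$.

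The basic least-squares inequality then gives

$$\max_{p,q}\frac{\|\hat\theta_q-\theta_q\|^2}{\sigma_q^2}=O_{\mathbb P}\!\left(\frac{s_0\log P+\log Q}{N}\right).$$

This example is an existence statement; best-subset search may be expensive.
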